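\documentclass[final,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\nrm}{nrm}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}

\title{Most Violated Facets Can Take Exponentially Many Rounds\\
on Disjunctive Convex Hulls of Generalized Cross Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qu and Lee optimize over the convex hull $\D$ of a disjunction of $n+1$ generalized
cross polytopes in $\R^d$ by starting from their pairwise inequalities and repeatedly
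adding a most violated facet. We prove lower bounds for this loop, run in exact
arithmetic. For every large $m$, we give an instance with $n,d=\Theta(m)$ and no side
constraints on which it takes at least $2^m$ rounds. All polytopes are nearly equal to
the standard cross polytope, all data have polynomially bounded numerators and
denominators, no cut is ever discarded, and no tie occurs in these rounds. With $O(n+d)$
side constraints and data of polynomial encoding length, the loop can take
$\lfloor d/(2n)\rfloor^n$ rounds, for all $n\ge3$ and $d\ge4n$. This is within a factor
$11^n$ of the upper bound $\binom{n+d-1}{n}$ given by the facet count of Qu and Lee. In
particular, when side constraints are allowed, the worst case is $\Theta(d^n)$ rounds
for every fixed $n\ge3$.
\end{abstract}

\begin{keyword}
disjunction \sep generalized cross polytope \sep facet \sep separation \sep
cutting-plane method \sep lower bound
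\end{keyword}
\end{frontmatter}

\section{Introduction}
Qu and Lee \cite{QL2}, extending \cite{QL1}, determined all facets of the convex hull
$\D$ of a disjunction of $n+1$ generalized cross polytopes in $\R^d$. They also showed
how to find a most violated facet in polynomial time, and they used this algorithm in a
cutting-plane loop that starts from the pairwise inequalities. In their experiments, the
loop never added more than $51$ inequalities. The only guarantee that their theory gives
is far weaker: the loop cannot add more inequalities than there are vertical facets up
to signs, and there are at most $\binom{n+d-1}{n}$ of these. Our goal is to show how
little this guarantee can be improved.

The loop is an instance of the method of Kelley \cite{Kelley} and of Cheney and Goldstein
\cite{CG}. The classical exponential example for that method, usually credited to
Nemirovski (see \cite[Section 3.3.2]{Nesterov}), is not polyhedral, and it needs an
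adversary to choose among the optimal solutions of each relaxation. Dadush et al.\
\cite{DHHW} point out that the standard loop lacks quantitative guarantees, and they give
another method, whose number of oracle calls is polynomial in the inverse accuracy and
the condition of the feasible region. The lower bounds of Klein and Young \cite{KY} cover
all algorithms of Dantzig--Wolfe type, but they are polynomial. The exponential examples
for the simplex method \cite{KM,Zadeh} and for Wolfe's method \cite{DHR,DM} concern
algorithms that forget earlier iterates. Zhang and Sandholm \cite{ZS} give exponential
examples for the double oracle algorithm in succinctly represented games, which forgets
nothing. Like several of these constructions, ours makes the algorithm run through a
counter. The difficulty here is to build the counter from axis-parallel cross polytopes,
with all pairwise inequalities present from the start, and without ties.

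\medskip
\noindent{\bf Definitions and notation.}
We follow the notation of \cite{QL2}, except that we index coordinates and polytopes by
any convenient finite sets. Let $[m]:=\{1,\ldots,m\}$, let $N$ be a set of $n$ indices,
and let $N_0:=N\cup\{0\}$. Given $a^k\in\R^d_{++}$ for $k\in N_0$\,, let
\[
\textstyle\Po_k:=\{x\in\R^d:\sum_i a^k_i|x_i|\le1\},\qquad
\D:=\conv\bigcup_{k\in N_0}\bigl(\Po_k\times\{\mathbf e_k\}\bigr),
\]
where $\mathbf e_0:=0$ and the other $\mathbf e_k$ are the unit vectors of $\R^N$. For
$z\in\R^N$, we put $z_0:=1-\sum_{k\in N}z_k$\,, and $\Delta$ is the simplex on which
$z_k\ge0$ for all $k\in N_0$\,. We write $\mathbf 1$ for an all-ones vector, $\chi^S$ for
the incidence vector of a set $S$, and $y(S):=\sum_{e\in S}y_e$\,.

\medskip
\noindent{\bf Organization and contributions.}
In \S\ref{sec:prior}, we recall the results of \cite{QL2} that we need and define the
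loop. In \S\ref{sec:counter}, we describe a family of cuts that makes a linear program
count (Lemma \ref{lem:counter}). In \S\ref{sec:exp}, we give instances without side
constraints that take exponentially many rounds (Theorem \ref{thm:exp}). Their data are
polynomially bounded, so the loop is not even pseudo-polynomial, and the run is the same
if violation is divided by any $\ell_r$-norm of the coefficients. In \S\ref{sec:tight},
we allow $O(n+d)$ side constraints and show that, for $n\ge3$ and $d\ge4n$, the bound
$\binom{n+d-1}{n}$ is tight up to a factor $11^n$ (Theorem \ref{thm:tight} and
Corollary \ref{cor:tight}). These are statements about the loop. The optimization
problems themselves are easy, by the extended formulation of Balas \cite{Balas}.

\section{Facets and the cutting-plane loop}\label{sec:prior}

For $\alpha\in\R^d_{++}$\,, let $M_k(\alpha):=\max_i\alpha_i/a^k_i$\,. The \emph{support
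inequality} of $\alpha$ is
\[
V(\alpha):=\sum_i\alpha_i|x_i|-\sum_{k\in N_0}M_k(\alpha)z_k\ \le\ 0 .
\]
It is valid for $\D$, and it stands for $2^d$ linear inequalities, one for each choice of
signs. We call $V(\alpha)$ its \emph{violation} at $(x,z)$. The vector $\alpha$ is
\emph{normalized} if $M_0(\alpha)=1$, and \emph{saturated} if
$\alpha_i=\min_kM_k(\alpha)a^k_i$ for all $i$. A \emph{facet vector} is a normalized
$\alpha$ whose linear inequalities describe facets of $\D$. The \emph{pairwise
inequalities} are the support inequalities of the componentwise minima
$\min\{a^k,\lambda a^l\}$, where $k\ne l$ and $\lambda=a^k_j/a^l_j$ for some $j$.

\begin{theorem}[\cite{QL2}]\label{thm:QL}
\leavevmode
\begin{enumerate}
\item A normalized $\alpha$ is a facet vector if and only if the bipartite graph joining
$k$ to $i$ whenever $\alpha_i=M_k(\alpha)a^k_i$ is connected. The support inequalities of
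the facet vectors and the condition $z\in\Delta$ describe $\D$.
\item There are at most $\binom{n+d-1}{n}$ facet vectors, with equality for generic data.
\item If $z\in\Delta$ and $(x,z)\notin\D$, then some facet vector maximizes $V$ over all
normalized vectors. For rational input, one can be found in polynomial time.
\end{enumerate}
\end{theorem}

A connected graph has an edge at every coordinate $i$, so facet vectors are saturated.

An \emph{instance} consists of the vectors $a^k$, an objective $c^\top x+g^\top z$ to be
maximized, and possibly some linear \emph{side constraints} on $(x,z)$. The \emph{loop}
of \cite[Section 7]{QL2} starts from the relaxation given by $z\in\Delta$, the side
constraints and all pairwise inequalities. It finds an optimal solution $(x,z)$ and stops
if $(x,z)\in\D$. Otherwise, it adds the support inequality of a facet vector from
Theorem \ref{thm:QL}(3), with all its signs, and repeats. Each addition is a
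\emph{round}. We assume exact arithmetic, whereas the experiments of \cite{QL2} use fixed
numerical tolerances. No facet vector can be added twice, so
\begin{equation}\label{eq:upper}
\text{the loop takes at most }\tbinom{n+d-1}{n}\text{ rounds.}
\end{equation}

\section{A counter made of cuts}\label{sec:counter}

Fix integers $m,q\ge1$ and a number $R\ge16m$, and let $\Theta:=5R^{q-1}$. A \emph{state}
is a vector $s\in\{0,\ldots,q\}^m$. We order states as numerals in base $q+1$, with $s_m$
the most significant digit. The \emph{pivot} of $s$ is the least $p$ with $s_p<q$. For
the last state, we let $p:=m+1$. A point $u\in\R^m_+$ \emph{represents} $s$ if
\[
u_k=0\ \text{ when } s_k=0,\qquad
\tfrac12R^{s_k-1}\le u_k\le2R^{s_k-1}\ \text{ when } s_k\ge1 .
\]
A \emph{cut of type $s$} is an inequality $\sigma^\top u\ge\beta$ with $1\le\beta\le2$ and
\begin{equation}\label{eq:type}
\begin{aligned}
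&\sigma_k=0 &&(k<p), &\qquad&\sigma_k=4R^{-s_k} &&(k>p,\ s_k<q),\\
&\sigma_k=R^{-s_k} &&(k=p), &&0\le\sigma_k\le R^{1-q}/(4m) &&(k>p,\ s_k=q).
\end{aligned}
\end{equation}
Whenever $u_k$ is in the range prescribed by $s_k$\,, these coefficients satisfy
\begin{equation}\label{eq:small}
0\le\sigma_ku_k\le1/(2m).
\end{equation}

\begin{lemma}\label{lem:counter}
Let $s$ be a state, and take one cut of each type $s'<s$. Then $\sum_k\Theta^ku_k$ has a
unique minimizer among the points $u\ge0$ satisfying these cuts, and it represents $s$.
\end{lemma}

\begin{proof}
For each $k$ with $s_k\ge1$, the state
$s^{(k)}:=(q,\ldots,q,s_k-1,s_{k+1},\ldots,s_m)$ precedes $s$ and has pivot $k$. We
define $u^*_k$ for $k=m,\ldots,1$. If $s_k=0$, let $u^*_k:=0$. Otherwise, make the cut of
type $s^{(k)}$ tight, that is,
\[
\textstyle u^*_k:=R^{s_k-1}\bigl(\beta-\sum_{l>k}\sigma_lu^*_l\bigr).
\]
By induction and \eqref{eq:small}, the sum lies in $[0,\frac12]$. So $u^*$ represents $s$.

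\emph{Feasibility.} Let $s'<s$, and let $k$ be the largest index with $s'_k\ne s_k$\,.
Then $s'_k<s_k$\,, so the pivot of $s'$ is at most $k$. If it is less than $k$, then
$\sigma_k\ge4R^{1-s_k}$, so $\sigma_ku^*_k\ge2\ge\beta$. If it equals $k$, then either
$s'=s^{(k)}$, or $s'_k\le s_k-2$ and $\sigma_ku^*_k\ge R/2\ge\beta$.

\emph{Optimality.} Let $w^k$ be the $k$-th unit vector if $s_k=0$. Otherwise, let it be
$R^{s_k-1}$ times the coefficient vector of the cut of type $s^{(k)}$. These are normals
of constraints that are tight at $u^*$. We have $w^k_l=0$ for $l<k$, $w^k_k=1$, and
$0\le w^k_l\le4R^{q-1}\le\Theta-1$ for $l>k$. So the $w^k$ form a basis, and the
objective vector is $\sum_k\lambda_kw^k$ with
$\lambda_k=\Theta^k-\sum_{l<k}\lambda_lw^l_k$\,. Because
$(\Theta-1)\sum_{l<k}\Theta^l<\Theta^k$, induction gives $0<\lambda_k\le\Theta^k$. Hence
$u^*$ is the unique minimizer.
\end{proof}

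\begin{example}
Let $m=2$ and $q=1$, so that we minimize $5u_1+25u_2$\,. Adding the cuts
$u_1+4u_2\ge1$, $u_2\ge1$ and $u_1\ge1$ in turn moves the minimizer through
$(0,0),(1,0),(0,1),(1,1)$. Because of the coefficient $4$, the first cut is slack as soon
as $u_2$ is switched on. In this way, a carry makes the earlier work on the lower digits
useless, although the cuts are kept. \hfill$\clubsuit$
\end{example}

\section{Exponentially many rounds without side constraints}\label{sec:exp}

\begin{theorem}\label{thm:exp}
Let $m$ be sufficiently large, and let $\nu:=4m-1$. There is an instance without side
constraints, with $n=11m-5$ and $d=8m-2$, that has the following properties.
\begin{enumerate}
\item We have $|a^k_i-1|\le2\nu^{-5}$ for all $k$ and $i$. Each entry of $a$, $c$ and $g$
is a quotient of integers bounded by a fixed polynomial in $m$.
\item The loop takes at least $2^m$ rounds. In each of the first $2^m$ rounds, the
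optimal solution $(x,z)$ is unique, the most violated facet vector is unique, and its
violation is at least $\nu^{-10}$.
\item The first $2^m-1$ rounds together close at most a fraction $\nu^{-20}$ of the gap
between the pairwise relaxation and $\D$.
\item For any $r\in[1,\infty]$, the first $2^m$ rounds are unchanged if the loop instead
selects a facet maximizing the violation divided by the $\ell_r$-norm of the coefficients
of $(x,z)$.
\end{enumerate}
\end{theorem}

We use the counter with $q=1$. Then $\Theta=5$, and $R$ plays no role. We first obtain its
cuts as optimal solutions of a maximum-weight closure problem \cite{Picard}. One group of
polytopes turns separation over $\D$ into that problem. A second group contributes
pairwise inequalities that confine the optimal solution, in the manner of an exact
penalty. All constants hidden in $O(\cdot)$ are absolute.

\medskip
\noindent{\bf A closure problem.}
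Let $E$ consist of the $\nu-1$ nodes $A_k,H_k$ $(1\le k\le m)$, $B_k$ $(2\le k\le m)$ and
$C_k$ $(1\le k<m)$. There are arcs $A_k\to C_k$\,, $B_{k+1}\to C_k$ and
$C_k\to C_{k+1}$\,, whenever both ends exist. A set $S\subset E$ is \emph{closed} if no
arc leaves it. Let $\gamma:=1/(8m^2)$. For $u\in\R^m_+$\,, let $h_0(u):=0$ and
$h_k(u):=(h_{k-1}(u)+u_k)/5$, and define weights $y^u\in\R^E$ by
\[
y^u_{A_k}:=2m\gamma-u_k\,,\quad y^u_{B_k}:=\gamma-3u_k\,,\quad
y^u_{C_k}:=-2\gamma,\quad y^u_{H_k}:=-1-h_k(u).
\]
Note that $h_m(u)=5^{-m-1}\sum_k5^ku_k$\,. The nodes $H_k$ serve to express this
objective using small numbers. If $u$ represents a state, then
\begin{equation}\label{eq:ybounds}
0\le h_k(u)\le\tfrac12,\qquad\|y^u\|_\infty\le6,\qquad
\textstyle\sum_e\max\{y^u_e,0\}\le1,\qquad y^u(E)\le0 .
\end{equation}
For a state $s$ with pivot $p$, define the closed set
\[
S_s:=\{A_k:s_k=0\}\cup\{B_k:s_k=0,\ k>p\}\cup\{C_k:k\ge p\}.
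\]

\begin{lemma}\label{lem:closure}
The inequality $1+y^u(S_s)\le0$ is a cut of type $s$. If $u$ represents $s$, and
$\xi\in[0,1]^E$ satisfies $\xi_e\le\xi_f$ for all arcs $e\to f$, then
\[
\xi^\top y^u\le y^u(S_s)-\gamma\,\|\xi-\chi^{S_s}\|_\infty\,.
\]
\end{lemma}

\begin{proof}
Let $u$ represent $s$. We claim that every closed $S\ne S_s$ has weight at most
$y^u(S_s)-\gamma$. For the last state, $S_s$ is empty and all weights are at most
$-\gamma$. So let $p\le m$. No arc enters a node $H_k$\,, or a node $A_k$ or $B_k$ with
$s_k=1$, and these nodes have weight at most $-\gamma$. Hence it is enough to consider
closed sets that avoid them. Their weights are multiples of $\gamma$, so we need only
show that $S_s$ is the unique best one.

The $C$-nodes of a closed set are $\{C_k:k\ge j\}$ for some $j\in[m]$. Given $j$, the
unique best choice adds all $A_k$ with $s_k=0$ and $k\ge j$, and all $B_k$ with $s_k=0$
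and $k>j$. For $j=p$, this is $S_s$\,. For $j<p$, it gains only $B_p$\,, of weight
$\gamma$, and pays at least $2\gamma$. For $j>p$, it loses $A_p$\,, of weight $2m\gamma$,
and saves at most $2(m-1)\gamma$. This proves the claim.

The vector $\xi$ is the average, over $t\in[0,1]$, of the incidence vectors of the closed
sets $\{e:\xi_e>t\}$. These differ from $S_s$ for a set of $t$ of measure at least
$\|\xi-\chi^{S_s}\|_\infty$\,, which gives the displayed bound.

Finally, as an inequality in $u$, the condition $1+y^u(S_s)\le0$ reads
$\sum_{k:s_k=0}u_k+3\sum_{k>p:s_k=0}u_k\ge\beta$. Here $\beta-1$ is the weight of $S_s$
at any point representing $s$. It lies in $[0,1]$, by the claim (with $S=\emptyset$) and
\eqref{eq:ybounds}.
\end{proof}

For $y\in\R^E$, put $\tilde u_k:=2m\gamma-y_{A_k}$\,, $\tilde h_k:=-1-y_{H_k}$ and
$\tilde h_0:=0$. Let $\Phi$ consist of the zero function $o$ and the affine functions
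\[
-\tilde u_k\,,\qquad\pm(y_{B_k}-\gamma+3\tilde u_k),\qquad\pm(y_{C_k}+2\gamma),\qquad
\pm(5\tilde h_k-\tilde h_{k-1}-\tilde u_k).
\]
Then $|\Phi|=7m-3$, and $\phi(y^u)\le0$ for all $\phi\in\Phi$ and $u\ge0$. Each
$\phi(y)=\phi(0)+\sum_e\phi_ey_e$ has at most three nonzero coefficients $\phi_e$\,, with
$|\phi_e|\le5$ and $|\phi(0)|\le6$. For any $y$, the choice $u_k:=\max\{\tilde u_k,0\}$
gives
\begin{equation}\label{eq:error}
\|y-y^u\|_\infty\le4\max_{\phi\in\Phi}\phi(y).
\end{equation}
Indeed, in units of this maximum, the error is at most $1$ at $A_k$ and $C_k$\,, at most
$4$ at $B_k$\,, and, by induction on $k$, at most $\frac12$ at $H_k$\,.

\medskip
\noindent{\bf The polytopes.}
Let
\[
\varepsilon:=\nu^{-5},\qquad\tau:=\varepsilon^2=\nu^{-10},\qquad
\rho:=\nu^{-12},\qquad\kappa:=\nu^{-25}.
\]
Let $I:=\{0\}\cup E$, so that $|I|=\nu$. For each $k\in I$, there is a \emph{main}
coordinate $k$, a \emph{spare} coordinate $k'$, and a \emph{main} polytope $\Po_k$\,. For
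$i,k\in I$, we set
\[
a^k_i:=\begin{cases}1,&\text{if } i\in\{0,k\}\text{ or } i\to k;\\
1+\varepsilon,&\text{otherwise,}\end{cases}
\qquad
a^k_{i'}:=\begin{cases}1,&\text{if } i=k;\\ 1+2\varepsilon,&\text{otherwise.}\end{cases}
\]
For each $\phi\in\Phi$, there is an \emph{auxiliary} polytope, with
\[
a^\phi_0:=1,\qquad a^\phi_e:=1+\rho\phi_e\ \ (e\in E),\qquad
a^\phi_{i'}:=1+b_\phi\ \ (i\in I),
\]
where
\[
b_\phi:=\frac{\nu}{\nu-1}\Bigl(\tau+\frac\rho\nu\sum_e\phi_e-\rho\varepsilon\phi(0)\Bigr).
\]
With $b:=b_o=\tau\nu/(\nu-1)$, we have $b_\phi=b+O(\rho)$. So
$5\rho\le b_\phi\le2\varepsilon$ for large $m$.

Let $c_i:=1$ on the main coordinates, except that $c_{H_m}:=1+\kappa$, and let
$c_i:=\frac12$ on the spare coordinates. As in the experiments of \cite{QL2}, let
$g_k:=M_0(c)-M_k(c)$. Then $M_0(c)=1$, so the optimal value over $\D$ is $1$. Also,
$g\le0$, $g_{H_m}=-\kappa$, and $g_k=0$ for the other main polytopes.

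For $x\in\R^d_+$\,, define
\[
\textstyle t:=\sum_{i\in I}x_i-1,\qquad X:=\sum_{i\in I}x_{i'}\,,\qquad
y_e:=(x_e-1/\nu)/\varepsilon\ \ (e\in E).
\]
The numbers $b_\phi$ were chosen so that
\begin{equation}\label{eq:identity}
\sum_{i\in I}a^\phi_ix_i-1-\frac{\nu-1}{\nu}\,b_\phi=t-\tau+\rho\varepsilon\,\phi(y).
\end{equation}
Let $\bar z$ equal $1/\nu$ on the main polytopes and $0$ on the auxiliary ones. For $u$
representing a state, let $P(u):=(x,\bar z)$, where $x\ge0$ is determined by $t=\tau$,
$X=0$ and $y=y^u$. By \eqref{eq:ybounds}, this $x$ exists and has $x_0\ge1/\nu$. The
objective value of $P(u)$ is
\[
f(u):=1+\tau-\kappa\varepsilon\,(1+h_m(u)).
\]
We use the same formula to define $f(u)$ for all $u\ge0$. For a closed set $S$, define
$\alpha^S$ by $\alpha^S_0:=1$, $\alpha^S_e:=1+\varepsilon\chi^S_e$ and
$\alpha^S_{i'}:=\alpha^S_i$\,. Because $S$ is closed, $M_k(\alpha^S)=\alpha^S_k$ for
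$k\in I$. So $\alpha^S$ is normalized, and
\begin{equation}\label{eq:cut}
\sum_{i\in I}\alpha^S_ix_i-\sum_{k\in N_0}M_k(\alpha^S)\bar z_k=t+\tau\,y(S).
\end{equation}

\begin{lemma}\label{lem:sep}
Let $u$ represent $s$, and let $S:=S_s$\,. At $P(u)$, we have
$V(\alpha^S)\in[\tau,2\tau]$, and every normalized saturated $\alpha$ satisfies
\[
V(\alpha)\le V(\alpha^S)-\varepsilon\gamma\,\|\alpha-\alpha^S\|_\infty\,.
\]
Consequently, $\alpha^S$ is the unique most violated facet vector.
\end{lemma}

\begin{proof}
By \eqref{eq:cut}, $V(\alpha^S)=\tau(1+y^u(S))$, and $0\le y^u(S)\le1$. Write
$M_k:=M_k(\alpha)$. For $k\in I$, we have $M_k\ge\alpha_k$\,. Let
$\Gamma:=\max_{k\in I}(M_k-\alpha_k)$. Then $1-\Gamma\le\alpha_0\le1$, and
\[
V(\alpha)\le\sum_{i\in I}\alpha_i\Bigl(x_i-\frac1\nu\Bigr)-\frac\Gamma\nu
=\alpha_0\tau+\varepsilon\sum_{e\in E}(\alpha_e-\alpha_0)y^u_e-\frac\Gamma\nu\,.
\]
For $e\in E$, we have $\alpha_e\le1+\varepsilon$ and
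$\alpha_e\ge M_e-\Gamma\ge\alpha_0-\Gamma\ge1-2\Gamma$. For an arc $i\to e$, we have
$\alpha_i\le M_e\le\alpha_e+\Gamma$. Define $\xi_e$ by letting $1+\varepsilon\xi_e$ be
the maximum of $1$ and of all $\alpha_i$ such that $e$ is reachable from $i$, including
$i=e$. Then $\xi$ is as in Lemma \ref{lem:closure}, and
$0\le1+\varepsilon\xi_e-\alpha_e\le\nu\Gamma$. Hence
$|\alpha_e-\alpha_0-\varepsilon\xi_e|\le\nu\Gamma$, and
\begin{align*}
V(\alpha)&\le\tau(1+\xi^\top y^u)+6\varepsilon\nu^2\Gamma-\Gamma/\nu\\
&\le V(\alpha^S)-\tau\gamma\,\|\xi-\chi^S\|_\infty-\Gamma/(2\nu).
\end{align*}

Next, we show that $\alpha_{k'}=M_k$ for $k\in I$. For every polytope $l\ne k$, the entry
$a^l_{k'}$ is a largest entry of $a^l$. Because $a^k\ge\mathbf 1$, we get
$M_k\le\max_i\alpha_i\le M_la^l_{k'}$\,. Saturation then gives
$\alpha_{k'}=M_ka^k_{k'}=M_k$\,. It follows that
\[
\|\alpha-\alpha^S\|_\infty\le\varepsilon\|\xi-\chi^S\|_\infty+(\nu+1)\Gamma .
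\]
Because $\tau=\varepsilon^2$ and $\varepsilon\gamma(\nu+1)\le1/(2\nu)$, the stated bound
follows. By Theorem \ref{thm:QL}(3), some facet vector has violation at least
$V(\alpha^S)$. Any such vector is saturated, so it equals $\alpha^S$.
\end{proof}

\begin{lemma}\label{lem:pairwise}
If $u$ represents a state, then $P(u)$ satisfies all pairwise inequalities.
\end{lemma}

\begin{proof}
Let $\alpha=\min\{a^l,\lambda a^k\}$ for any $\lambda>0$, and let
$\mu:=\min\{1,\lambda\}=\alpha_0$\,. Every main polytope $j$ has
$M_j(\alpha)\ge\max\{\mu,\alpha_{j'}\}$. Up to scaling $\alpha$ and exchanging $k$ and
$l$, there are three cases.

\emph{Both are main.} Then $\alpha_i\le\mu(1+\varepsilon)$ for $i\in I$, and
$\alpha_{j'}=\mu(1+2\varepsilon)$ for all but at most two $j\in I$. So
\[
V(\alpha)\le\mu\bigl[(1+\varepsilon)(1+\tau)-1-2\varepsilon(1-2/\nu)\bigr]<0 .
\]

\emph{Both are auxiliary.} Then $\alpha_i\le\mu(1+5\rho)$ for $i\in I$, and
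$\alpha_{j'}\ge\mu(1+b-O(\rho))$ for all $j\in I$. So
$V(\alpha)\le\mu(\tau-b+O(\rho))$. This is negative, because $b-\tau>\nu\rho$.

\emph{The polytope $l=\phi$ is auxiliary and $k$ is main.} If
$\lambda(1+2\varepsilon)<1+b_\phi$\,, then $\mu=\lambda$, and the estimates of the first
case apply. Otherwise, $\alpha_{j'}=1+b_\phi$ for all $j\in I\setminus\{k\}$. Using
$M_k(\alpha)\ge\mu$, $\alpha_e\le a^\phi_e$ and \eqref{eq:identity}, we obtain
\[
V(\alpha)\le\rho\varepsilon\,\phi(y^u)-(1-\mu)(x_0-1/\nu)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:master}
Let $s$ be a state, and let $u^*$ be the minimizer from Lemma \ref{lem:counter} for the
cuts $1+y^u(S_{s'})\le0$, $s'<s$. Then $P(u^*)$ is the unique optimal solution of the
pairwise relaxation with the support inequalities of $\alpha^{S_{s'}}$, $s'<s$, added.
\end{lemma}

\begin{proof}
The point $P(u^*)$ is feasible, by Lemma \ref{lem:pairwise} and \eqref{eq:cut}. Let
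$(x,z)$ be optimal. Because $c>0$ and the constraints involve only the $|x_i|$, we have
$x\ge0$. Let $\delta:=\tau-t-X/2$, so that
\begin{equation}\label{eq:obj}
c^\top x+g^\top z\le1+\tau-\delta+\kappa\,(x_{H_m}-z_{H_m}).
\end{equation}

\emph{The vector $z$ is close to $\bar z$.} Let $\zeta:=\sum_{\phi\in\Phi}z_\phi$\,. For
$k\in I$, the vector $\min\{a^o,a^k\}\ge\mathbf 1$ gives a pairwise inequality, because
$a^o_0=a^k_0$\,. It has $M_k=1$, $M_l=1+b$ for the other main polytopes, and
$M_\phi\le1+O(\rho)\le1+b/2$. So $t+X\le b(1-z_k-\zeta/2)$. Because $\tau=b(1-1/\nu)$,
this says
\[
\delta\ge X/2+b\,(z_k-1/\nu+\zeta/2)\qquad(k\in I).
\]
Averaging over $k$ gives $\delta\ge X/2+b\zeta/4$. Hence $\delta\ge0$, $X\le2\delta$,
$\zeta\le4\delta/\tau$ and $z_k-1/\nu\le\delta/\tau$. Both $z$ and $\bar z$ sum to $1$
over $N_0$\,, so
\begin{equation}\label{eq:close}
0\le\tau-t\le2\delta,\qquad\sum_{k\in N_0}|z_k-\bar z_k|=O(\nu^{11})\,\delta .
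\end{equation}

\emph{The vector $y$ is nearly feasible for the counter.} For $\phi\in\Phi$, the vector
$\min\{a^\phi,a^0\}$ also gives a pairwise inequality. It agrees with $a^\phi$ on $I$,
and it has $M_0=1$ and $M_e=1+b_\phi$ for $e\in E$. In this inequality, and in the added
ones, all $M_k$ are at most $2$. We drop the terms of the spare coordinates and replace
$z$ by $\bar z$. Then \eqref{eq:identity}, \eqref{eq:cut} and \eqref{eq:close} give
\[
\phi(y)\le O(\nu^{28})\,\delta\quad(\phi\in\Phi),\qquad
1+y(S_{s'})\le O(\nu^{21})\,\delta\quad(s'<s).
\]
By \eqref{eq:error}, some $u\ge0$ has $\|y-y^u\|_\infty=O(\nu^{28})\delta$. This $u$
violates each cut of the counter by at most $O(\nu^{29})\delta$. Each of these cuts has
nonnegative coefficients, one of which is $1$. So adding $O(\nu^{29})\delta$ to every
entry of $u$ gives a point $u'\ge0$ that satisfies all of them and has
$\|y-y^{u'}\|_\infty=O(\nu^{29})\delta$.

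\emph{Conclusion.} We now have
$x_{H_m}-z_{H_m}\le\varepsilon y^{u'}_{H_m}+O(\nu^{24})\delta$. Because
$\kappa=\nu^{-25}$, optimality of $(x,z)$, \eqref{eq:obj} and Lemma \ref{lem:counter} give
\[
f(u^*)\le c^\top x+g^\top z\le f(u')-\delta/2\le f(u^*)-\delta/2 .
\]
So $\delta=0$ and $u'=u^*$. Therefore $X=0$, $t=\tau$, $z=\bar z$ and $y=y^{u^*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
There are $2\nu=8m-2$ coordinates and $\nu+|\Phi|=11m-4$ polytopes, and (1) is immediate
from the construction. By Lemmas \ref{lem:sep} and \ref{lem:master} and induction, the
loop visits the $2^m$ states in order. At state $s$, the optimal solution is $P(u)$ for
some $u$ representing $s$, and the loop adds $\alpha^{S_s}$. This proves (2). The initial
gap is $f(0)-1=\tau-\kappa\varepsilon$. By \eqref{eq:ybounds}, the bound has decreased by
at most $\kappa\varepsilon/2$ when the last state is reached. Because
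$\kappa\varepsilon/\tau=\nu^{-20}$, this proves (3).

For (4), let $\nrm(\alpha)$ be the $\ell_r$-norm of
$\bigl(\alpha,(1-M_k(\alpha))_{k\in N}\bigr)$. This is the norm of the coefficients of
each linear inequality of a normalized $\alpha$. At state $s$, let $S:=S_s$\,, let
$\alpha\ne\alpha^S$ be a facet vector, and let $\eta:=\|\alpha-\alpha^S\|_\infty$\,. We
have $\nrm(\alpha^S)\ge1$. Because all $a^k_i\ge\frac12$, we also have
$\nrm(\alpha)\ge\nrm(\alpha^S)-(d+2n)\eta$. By Lemma \ref{lem:sep},
\[
V(\alpha^S)\nrm(\alpha)-V(\alpha)\nrm(\alpha^S)
\ge\eta\,\bigl(\varepsilon\gamma-2\tau(d+2n)\bigr)>0 .
\]
So $\alpha^S$ is again the unique choice.
\end{proof}

\begin{remark}
One well-chosen facet would close almost the whole gap. We have
$\alpha^\emptyset=\mathbf 1$ and $M_k(\mathbf 1)\le M_k(c)$ for all $k$, so this single
inequality bounds the objective by $1+2\kappa$. The loop finds it only in round $2^m$.
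\end{remark}

\begin{remark}
The bound $2^m$ survives all sufficiently small perturbations of $a$, $c$ and $g$. In
particular, it holds for some of the generic data of Theorem \ref{thm:QL}(2). To see
this, take instances converging to ours, and argue by induction on the round that their
optimal solutions and added vectors converge to ours. The relaxations are uniformly
bounded, and $x=0$ satisfies every support inequality strictly, so limit points of
optimal solutions are optimal. Limit points of most violated facet vectors are
normalized, saturated and of maximum violation. Lemmas \ref{lem:sep} and \ref{lem:master}
identify both limits, and the limiting violation is positive.
\end{remark}

\section{Side constraints and the number of facets}\label{sec:tight}

We now use the counter with a large base, and with one digit for each indicator variable.

\begin{theorem}\label{thm:tight}
For all $n\ge3$ and $d\ge4n$, there is an instance on which the loop takes at least
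$\lfloor d/(2n)\rfloor^n$ rounds. Its encoding length is polynomial in $n$ and $d$, and
its side constraints are $n+1$ inequalities together with equations that fix $d-1$
coordinates of $x$. In each of the first $\lfloor d/(2n)\rfloor^n$ rounds, the optimal
solution and the most violated facet vector are unique, the violation is at least
$\frac12$, and the optimal value exceeds $2$. The final value is at most $1$.
\end{theorem}

\medskip
\noindent{\bf The polytopes.}
Let $N:=[n]$, $m:=n$ and $q:=\lfloor d/(2n)\rfloor-1\ge1$. Let
\[
K:=24nq,\qquad R:=K^{3n+1},\qquad\Lambda:=R^{q+1}.
\]
We set $a^0:=\mathbf 1$ and $a^k_j:=1/(1+\Lambda\pi^k_j)$ for $k\in N$, with numbers
$\pi^k_j\ge0$. There is a coordinate $0$, and each $k\in N$ \emph{owns} the following
coordinates.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
coordinate $j$ & range & $\pi^k_j$ & $\pi^{k-1}_j$\\
\midrule
$G(k)$ & & $4R$ & \\
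$F(k,i)$ & $0\le i<q$ & $R^{-i}$ & \\
$C(k,i)$ & $0\le i<q,\ k\ge2$ & $4R^{-i}$ & $K^{1-3k}R^{1-q}$\\
$C(k,q)$ & $k\ge2$ & $K^{-1-3k}R^{1-q}$ & $K^{1-3k}R^{1-q}$\\
\bottomrule
\end{tabular}
\end{center}
This uses $(2n-1)q+2n\le d$ coordinates. Any remaining ones have no owner. All $\pi^k_j$
not listed are $0$. Every positive $\pi^k_j$ is at least $R^{-q}$, so that
$\Lambda\pi^k_j\ge R$. We also note that
\begin{equation}\label{eq:order}
\pi^k_{C(k+1,i)}=K^{-2-3k}R^{1-q}<\pi^k_j\qquad\text{for every $j$ owned by $k$.}
\end{equation}

Let $v_j:=K^{-3k}$ if $k$ owns $j$, and let $v_j:=0$ if $j\ne0$ has no owner. Then
$\sum_jv_j\le\frac12$. The side constraints are
\[
x_j=v_j\ \ (j\ne0),\qquad x_0\le\tfrac52,\qquad
R\Lambda z_k\ge\tfrac23(x_0-1)\ \ (k\in N).
\]
Because $x_0\le1$ on $\D$, the inequalities among them are valid for $\D$. The instance
is feasible, with $x_0=0$ and $z=0$. The objective is
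\[
\textstyle x_0-\kappa\Lambda\sum_k\Theta^kz_k\,,\qquad\text{where now }
\kappa:=1/\bigl(R^q\sum_k\Theta^k\bigr).
\]

For $u\ge0$, let $P(u)$ be the point with $x_0=\frac52$, $x_j=v_j$ for $j\ne0$, and
$\Lambda z_k=U_k:=u_k+1/R$. It satisfies the side constraints. If $u$ represents $s$, then
\begin{equation}\label{eq:U}
\tfrac12R^{s_k-1}\le U_k\le3R^{s_k-1}\qquad(k\in N),
\end{equation}
also when $s_k=0$. In that case $z\in\Delta$, and the objective value is at least
$\frac52-3/R>2$.

For $\sigma\in\R^n_+$\,, define the normalized vector $\alpha^\sigma$ by
\begin{equation}\label{eq:alphasigma}
\alpha^\sigma_j:=\min\Bigl\{1,\ \min_{k\in N}\frac{1+\Lambda\sigma_k}{1+\Lambda\pi^k_j}\Bigr\}.
\end{equation}
For a state $s$ with pivot $p$, let $j_k:=F(k,s_k)$ if $k=p$, and let $j_k:=C(k,s_k)$ if
$k>p$. Define $\sigma^s_k:=\pi^k_{j_k}$ for $k\ge p$, and $\sigma^s_k:=0$ for $k<p$. Then
$\sigma^s$ satisfies \eqref{eq:type}.

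\begin{lemma}\label{lem:sep2}
If $u$ represents $s$, then the unique most violated facet vector at $P(u)$ is
$\alpha^{\sigma^s}$, and $M_k(\alpha^{\sigma^s})=1+\Lambda\sigma^s_k$ for $k\in N$.
\end{lemma}

\begin{proof}
Let $\Psi(\sigma):=\sum_j\alpha^\sigma_jx_j-1-\sigma^\top U$. Because
$M_k(\alpha^\sigma)\le1+\Lambda\sigma_k$\,, we have $V(\alpha^\sigma)\ge\Psi(\sigma)$. A
facet vector $\alpha$ is saturated and has $M_k(\alpha)\ge\max_j\alpha_j=1$. So, with
$\sigma_k:=(M_k(\alpha)-1)/\Lambda\ge0$, we have $\alpha=\alpha^\sigma$ and
$V(\alpha)=\Psi(\sigma)$. Also, $P(u)\notin\D$, because $x_0>1$. By
Theorem \ref{thm:QL}(3), it therefore suffices to show that $\sigma^*:=\sigma^s$ is the
unique maximizer of $\Psi$ on $\R^n_+$\,.

Write $\alpha^*:=\alpha^{\sigma^*}$. For $\pi^k_j>0$, let
$w^k_j:=\Lambda v_j/(1+\Lambda\pi^k_j)$. It lies between $v_j/(2\pi^k_j)$ and
$v_j/\pi^k_j$\,.

\emph{The coordinates $j_k$\,.} Let $k\ge p$. If $k>p$, then
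$\pi^{k-1}_{j_k}<\sigma^*_{k-1}$ by \eqref{eq:order}. Hence $\alpha^*_{j_k}=1$ for all
$k\ge p$. From the table, $R=K^{3n+1}$ and \eqref{eq:U}, we get
\begin{equation}\label{eq:big}
w^k_{j_k}\ge KR^{s_k-1}/8>U_k\,.
\end{equation}

\emph{The coordinates with $\alpha^*_j<1$.} Assign each such $j$ to an index $k$ that
attains the minimum in \eqref{eq:alphasigma}. Then $\pi^k_j>\sigma^*_k$\,. We claim that
$w^k_j\le R^{s_k-1}/K$.

If $k$ does not own $j$, then $j=C(k+1,i)$ for some $i$, and \eqref{eq:order} forces
$k<p$. So $s_k=q$, and $v_j/\pi^k_j=R^{q-1}/K$, as claimed.

If $k$ owns $j$, then $v_j\le1/K$, and it suffices to show that $\pi^k_j\ge R^{1-s_k}$.
By the table, $\sigma^*_k<\pi^k_j<R^{1-s_k}$ is possible only if $2\le k\le p$ and
$j=C(k,s_k)$. But then $\sigma^*_{k-1}=0$, and $k-1$ gives a smaller ratio than $k$ in
\eqref{eq:alphasigma}. For $k<p$, this holds because $\sigma^*_k=0$ and
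$\pi^{k-1}_j>\pi^k_j$\,. For $k=p$, the ratio of $k$ is at least $\frac14$, and that of
$k-1$ is at most $1/(1+R)$. This contradicts the choice of $k$ and proves the claim.

At most $3q+3$ coordinates have $\pi^k_j>0$. So the sum $L_k$ of $w^k_j$ over the
coordinates assigned to $k$ satisfies
\begin{equation}\label{eq:little}
L_k\le(3q+3)R^{s_k-1}/K<U_k\,.
\end{equation}

\emph{Comparison.} Let $\sigma\ge0$. We bound $\alpha^\sigma_j$ by the ratio of $k$ if
$j$ is assigned to $k$, by the smaller of $1$ and the ratio of $k$ if $j=j_k$\,, and by
$1$ otherwise. This gives
\[
\Psi(\sigma)-\Psi(\sigma^*)\le\sum_{k\in N}(L_k-U_k)(\sigma_k-\sigma^*_k)
-\sum_{k\ge p}w^k_{j_k}\max\{\sigma^*_k-\sigma_k,0\}.
\]
If $\sigma_k>\sigma^*_k$\,, then the total contribution of $k$ is negative by
\eqref{eq:little}. If $\sigma_k<\sigma^*_k$\,, then $k\ge p$, and it is negative by
\eqref{eq:big}. So $\sigma^*$ is the unique maximizer.
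\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
All numbers in the instance have $O(nd\log d)$ bits.

We first check that $P(u)$ satisfies the pairwise inequalities when $u$ represents a
state. Let $\alpha=\min\{a^k,\lambda a^l\}$, and let
$\mu:=\min\{1,\lambda\}=\alpha_0=\max_j\alpha_j$\,. Every $M_h(\alpha)$ is at least
$\mu$. Because $n\ge3$, there is some $h\in N\setminus\{k,l\}$. For this $h$, we have
$\alpha_{G(h)}=\mu$, so $M_h(\alpha)\ge\mu(1+4R\Lambda)$. Hence
$V(\alpha)\le3\mu-\mu(1+4RU_h)<0$.

Now consider any point satisfying the side constraints, and write $x_0=\frac52-\delta$
and $u_k=\Lambda z_k-1/R$. Then $\delta\ge0$ and $u\ge-\delta\mathbf 1$. By
Lemma \ref{lem:sep2}, the support inequality of $\alpha^{\sigma^s}$ implies
\begin{equation}\label{eq:cut2}
(\sigma^s)^\top u\ge\beta_s-\delta,\qquad\text{where }
\beta_s:=\frac32+\sum_{j\ne0}\alpha^{\sigma^s}_jv_j-\frac1R\sum_k\sigma^s_k\in[1,2].
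\end{equation}
For $\delta=0$, the two are equivalent, and \eqref{eq:cut2} is a cut of type $s$.

Suppose that the loop has added exactly the vectors $\alpha^{\sigma^{s'}}$ with $s'<s$,
and let $u^*$ be the minimizer from Lemma \ref{lem:counter} for the corresponding cuts.
Then $P(u^*)$ is feasible. For any feasible point, $u':=u+R^{q-1}\delta\mathbf 1$ is
nonnegative and satisfies these cuts, because each of them has a coefficient of at least
$R^{1-q}$. By the choice of $\kappa$, the objective value of the point is that of $P(u')$
minus $(1-1/R)\delta$. So $P(u^*)$ is the unique optimal solution. By
Lemma \ref{lem:sep2}, the loop next adds $\alpha^{\sigma^s}$. Its violation is
$\beta_s-(\sigma^s)^\top u^*\ge\frac12$, by \eqref{eq:small}. By induction, there is one
round for each of the $(q+1)^n$ states. The final value is at most $1$, because
$x_0\le1$ on $\D$.
\end{proof}

\begin{corollary}\label{cor:tight}
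For $n\ge3$ and $d\ge4n$, the maximum number $T(n,d)$ of rounds, over all instances with
side constraints, satisfies
\[
11^{-n}\binom{n+d-1}{n}\ \le\ T(n,d)\ \le\ \binom{n+d-1}{n}.
\]
In particular, $T(n,d)=\Theta(d^n)$ for each fixed $n\ge3$.
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:upper}. For $d\ge4n$, we have
$\lfloor d/(2n)\rfloor\ge d/(3n)$ and $\binom{n+d-1}{n}\le(5\mathrm ed/(4n))^n$. Because
$15\mathrm e/4<11$, the lower bound follows from Theorem \ref{thm:tight}.
\end{proof}

We do not know whether $\Theta(d^n)$ rounds can occur for fixed $n$ without side
constraints. The method of \S\ref{sec:exp} spends one polytope on each constraint that it
simulates, so it does not keep $n$ fixed.

\end{document}
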